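\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\H}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[The optimal condition number in phase retrieval]{The Number of Intensity Measurements Needed for Optimal Conditioning in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the condition number of the intensity map $x\mapsto(|a_j^*x|^2)_{j\le m}$ on $\R^d$ or $\C^d$, with the data measured in the $\ell_p$ norm. Peng, Han and Huang found its universal lower bound for $p=1,2$. We find the sharp bound $\bar\beta_p$ for every $1\le p<\infty$, describe all matrices that attain it, and estimate how many measurements are needed to come within a factor $1+\eps$ of it. If $p$ is not an even integer and $e^{-d/12}\le\eps\le1/2$, this number is $d^p/\eps+d/\eps^2$ up to powers of $\log(1/\eps)$. In particular, the best condition number tends to $\bar\beta_p$ as $d\to\infty$ if and only if $m/d^p\to\infty$. For $p=2$ the number is of order $d^2$ for all $0\le\eps\le1$, and in the complex case there is a sharp threshold at $m\sim d^2$. We also find the best condition number asymptotically, including its leading constant, when $d\ll m\ll d^p$.
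\end{abstract}

\maketitle

\section{Introduction}

\subsection{Phase retrieval}
Let $\H$ be $\R$ or $\C$, let $d\ge2$, and let $A=(a_1,\dots,a_m)^*\in\H^{m\times d}$. In phase retrieval one observes
\[
\Psi_A(x)=\big(|a_1^*x|^2,\dots,|a_m^*x|^2\big)
\]
and wants to determine $x\in\H^d$ up to a scalar of modulus one. Uniqueness needs few measurements. A generic $A$ provides it once $m\ge2d-1$ over $\R$ \cite{BCE} and once $m\ge4d-4$ over $\C$ \cite{CEHV}. We ask how large $m$ must be if recovery is also to be almost as stable as possible.

\subsection{Stability of phase retrieval}
Stability is commonly expressed by bi-Lipschitz inequalities \cite{BCMN}. Fix $1\le p<\infty$. Following Peng, Han and Huang \cite{PHH}, let $L_A$ and $U_A$ be the best constants in
\[
L_A\|xx^*-yy^*\|_*\le\|\Psi_A(x)-\Psi_A(y)\|_p\le U_A\|xx^*-yy^*\|_*,\qquad x,y\in\H^d,
\]
where $\|\cdot\|_*$ is the nuclear norm. The \emph{condition number} is $\beta_A=U_A/L_A$, with $\beta_A=\infty$ if $L_A=0$. We write
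\[
\beta_p(m,d)=\inf_{A\in\H^{m\times d}}\beta_A .
\]
The main theorem of \cite{PHH} treats $p=1$ and $p=2$. It gives the lower bounds $\pi/2$ and $\sqrt3$, respectively, over $\R$, and the lower bound $2$ over $\C$. Gaussian matrices approach these values as $m\to\infty$.

\subsection{Our contributions}
Theorem \ref{th:lower} shows that, for every $p\ge1$ and every $A$,
\begin{equation}\label{eq:bar}
\beta_A\ge\bar\beta_p:=
\begin{cases}
\left(\dfrac{\sqrt\pi\,\Gamma(p+\frac12)}{\Gamma(\frac{p+1}2)^2}\right)^{1/p},&\H=\R,\\[2ex]
2,&\H=\C.
\end{cases}
\end{equation}
Equality holds exactly when $p$ is an even integer and the $a_j$ form a \emph{tight $2p$-frame}, that is, when $\sum_j|a_j^*x|^{2p}$ is a positive constant on the unit sphere. Our main object is
\[
M_p(d,\eps)=\min\big\{m:\ \beta_A\le(1+\eps)\bar\beta_p\text{ for some }A\in\H^{m\times d}\big\}.
\]

Our main result, Theorem \ref{th:main}, states that if $p$ is not an even integer and $e^{-d/12}\le\eps\le1/2$, then
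\begin{equation}\label{eq:main}
\frac{d^p}{\eps\log^{2p+3/2}(1/\eps)}+\frac{d}{\eps^2\log^{C}(1/\eps)}
\ \lesssim\ M_p(d,\eps)\ \lesssim\ \frac{d^p}{\eps}+\frac d{\eps^2}.
\end{equation}
All constants depend only on $p$, so the ratio of the two sides is bounded independently of $d$. The lower bound holds for arbitrary matrices, with no assumption on the row lengths. The upper bound is achieved by Gaussian matrices. The term $d^p/\eps$ dominates for $\eps\ge d^{1-p}$. It comes from a structural fact: in a nearly optimal matrix, every row satisfies $\|a_j\|^{2p}\lesssim\eps\log^{2p+3/2}(1/\eps)\,L_A^p$.

The exponent $p=2$ behaves differently. Theorem \ref{th:two} gives $M_2(d,\eps)\asymp d^2$ for all $0\le\eps\le1$, and
\[
M_2(d,\eps)=(1+O(\eps)+o(1))\,d^2\qquad(\H=\C,\ d\to\infty).
\]
Finally, Theorem \ref{th:few} gives the exact asymptotics of $\beta_p(m,d)$ for $d\ll m\ll d^p$. For $p=2$ they are $d/\sqrt m$ over $\R$ and $d\sqrt{2/m}$ over $\C$. In this range the best condition number is unbounded, which a bound independent of $d$ cannot detect.

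\subsection{Comparison to previous work}
Xia, Xu and Xu \cite{XXX} proved universal lower bounds for the condition number of the magnitude map $x\mapsto|Ax|$. Xu, Xu and Zhang \cite{XXZ} related its planar minimizers to extremal polygons. For the intensity map, the closest work is \cite{PHH}, from which we take the idea of averaging over a two-dimensional subspace. Sun and Xu \cite{SX} extended the case $p=1$ to low-rank positive semidefinite matrices and removed a logarithm from the Gaussian sample size. The universal lower bounds in these papers do not grow with $d$. Table \ref{tab} compares the results for $\Psi_A$.

\begin{table}[ht]
\caption{Bounds on $M_p(d,\eps)$. The sign $\approx$ hides powers of $\log(1/\eps)$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Exponent&Earlier bounds&This paper\\\hline
$p=1$&$\lesssim d/\eps^2$ \cite{SX};\quad $\gtrsim\eps^{-1/2}$ over $\R$ \cite{PHH}&$\approx d/\eps^2$\\
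$p=2$&$\lesssim d^2/\eps^4$ over $\R$ \cite{PHH}&$\asymp d^2$\\
$p>1$, not even&not treated in \cite{PHH,SX}&$\approx d^p/\eps+d/\eps^2$\\\hline
\end{tabular}
\end{table}

Several of our tools come from the theory of embeddings into $\ell_q^m$. Lower bounds through spherical harmonics go back to Bourgain, Lindenstrauss and Milman \cite{BLM}; see \cite{Li1} for sharp results in fixed dimension. We apply this method inside subspaces of dimension about $\log(1/\eps)$ that are adapted to the matrix, and this produces the factor $d^p$. Li \cite{Li2} obtained nearly optimal lower bounds for embedding the worst $d$-dimensional subspace of $L_q$, which is a different question from embedding a Euclidean space. Two-term estimates like the right side of \eqref{eq:main} are known for random sections of $\ell_q^m$ \cite{PVZ} and for $L_q$ empirical processes \cite{ACS}, and our Gaussian bound is a standard argument of that kind. Corollary \ref{cor:euclid} shows that, for non-even $q>2$, no other Euclidean section does substantially better than a random one. The tight $4$-frames that we use are known \cite{WF,Kon}; see \cite{JM} for refinements.

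\subsection{Notations}
We put $\kappa=\dim_\R\H\in\{1,2\}$. The Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For $a\ne0$ let $\hat a=a/\|a\|$; zero vectors are omitted from sums involving $\hat a$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $p$.

The group $\G_n$ is $O(n)$ if $\H=\R$ and $U(n)$ if $\H=\C$, with its Haar probability measure. The uniform probability measure on the unit sphere of $\H^n$ is $\sigma_n$. The vector $a_{[k]}$ consists of the first $k$ coordinates of $a$. A function $f$ on $\H^k$ is extended to $\H^n$, $n\ge k$, by $f(a)=f(a_{[k]})$. Given the vectors $a_j$, we set
\[
S_f(G)=\sum_{j=1}^mf(Ga_j),\qquad G\in\G_d .
\]
A standard real or complex Gaussian vector $g$ is normalized by $\E|g_i|^2=1$.

\subsection{Organization}
Section \ref{sec:pre} turns a bound on $\beta_A$ into information about the projections of the $a_j$ onto planes. Section \ref{sec:lp} contains the universal bounds, the Gaussian estimates and the case $p=2$. Section \ref{sec:main} proves \eqref{eq:main}, and Section \ref{sec:disc} lists what remains open. Three technical lemmas are proved in the appendices.

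\section{Characterizing the Lipschitz constants: Equivalent forms and planar averages}\label{sec:pre}

\subsection{Expressions for $L_A$ and $U_A$}
The matrices $xx^*-yy^*$ of nuclear norm one are exactly the matrices $tuu^*-(1-t)vv^*$ with $u,v$ orthonormal and $0\le t\le1$. Together with the triangle inequality, this gives the following form of \cite[Theorem 2.1]{PHH}:
\begin{equation}\label{eq:LU}
L_A^p=\min_{u,v,t}\sum_j\big|t|a_j^*u|^2-(1-t)|a_j^*v|^2\big|^p,\qquad
U_A^p=\max_{\|x\|=1}\sum_j|a_j^*x|^{2p}.
\end{equation}
Define the Gaussian moments
\[
\chi_n=\E\|g_{[n]}\|^{2p}=\Big(\frac2\kappa\Big)^p\frac{\Gamma(\kappa n/2+p)}{\Gamma(\kappa n/2)},\qquad
\nu=\E\Big|\frac{|g_1|^2-|g_2|^2}2\Big|^p.
\]
Then $n^p\le\chi_n\lesssim n^p$. Over $\R$, the variable $(g_1^2-g_2^2)/2$ has the law of $g_1g_2$, so $\nu=2^p\Gamma(\frac{p+1}2)^2/\pi$. Over $\C$, the variable $\big||g_1|^2-|g_2|^2\big|$ is standard exponential, so $\nu=2^{-p}\Gamma(p+1)$. In both cases
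\[
\bar\beta_p^{\,p}=\chi_1/\nu .
\]
By convexity in $t$ and the symmetry $t\leftrightarrow1-t$,
\begin{equation}\label{eq:half}
\min_{0\le t\le1}\E\big|t|g_1|^2-(1-t)|g_2|^2\big|^p=\nu.
\end{equation}
The length and direction of $g$ are independent. Hence every continuous $f$ on $\H^n$ that is homogeneous of degree $2p$ satisfies
\begin{equation}\label{eq:avg}
\int_{\G_n}f(Ga)\,dG=\|a\|^{2p}\,\E f(g)/\chi_n .
\end{equation}

\subsection{Planar averages}
For $w\in\H^2\setminus\{0\}$ let
\[
\omega(w)=\|w\|^{-2}\big(|w_1|^2-|w_2|^2,\ 2\bar w_1w_2\big)\in S^\kappa\subset\R\times\H .
\]
This is the angle-doubling map over $\R$ and the Hopf map over $\C$. It sends $\sigma_2$ to the uniform measure on $S^\kappa$, and
\[
|w^*x|^2=\tfrac12\|w\|^2\big(1+\omega(w)\cdot\omega(x)\big)\qquad\text{for }\|x\|=1.
\]
In particular, orthogonal vectors go to antipodal points. Let $P_q$ be the Chebyshev polynomial ($\kappa=1$) or the Legendre polynomial ($\kappa=2$) of degree $q$, so that $|P_q|\le P_q(1)=1$ on $[-1,1]$. Writing $\omega_1$ for the first coordinate of $\omega$, put
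\[
Y_q(w)=\|w\|^{2p}P_q(\omega_1(w)),\qquad Y_q(0)=0 .
\]

\begin{lemma}\label{le:plane}
Suppose that $L_A>0$, and let $\delta_A=(\beta_A/\bar\beta_p)^p-1$. For every $G\in\G_d$,
\begin{equation}\label{eq:plane}
\frac{\chi_2}{\nu}L_A^p\le S_{Y_0}(G)\le\frac{\chi_2}{\chi_1}U_A^p=(1+\delta_A)\frac{\chi_2}\nu L_A^p .
\end{equation}
If $p$ is an odd integer, then also $|S_{Y_{p+1}}(G)|\lesssim\delta_AL_A^p$.
\end{lemma}

\begin{proof}
Let $w_j=(Ga_j)_{[2]}$. By \eqref{eq:LU}, with $t=1/2$, every $\xi\in S^\kappa$ satisfies
\begin{equation}\label{eq:point}
\sum_j\|w_j\|^{2p}\Big(\frac{1+\omega(w_j)\cdot\xi}2\Big)^p\le U_A^p,\qquad
h(\xi):=\sum_j\|w_j\|^{2p}\Big|\frac{\omega(w_j)\cdot\xi}2\Big|^p\ge L_A^p .
\end{equation}
By \eqref{eq:avg}, the averages of these two sums over $\xi$ are $(\chi_1/\chi_2)S_{Y_0}(G)$ and $(\nu/\chi_2)S_{Y_0}(G)$. This proves \eqref{eq:plane}. It also shows that the nonnegative function $h-L_A^p$ has mean at most $\delta_AL_A^p$.

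Now let $p$ be odd and $q=p+1$. The Funk--Hecke formula gives $\E_\xi[h(\xi)P_q(\xi_1)]=\lambda S_{Y_q}(G)$. By Rodrigues' formula, $\lambda$ is a nonzero multiple of
\[
\int_{-1}^1|t|^p\frac{d^q}{dt^q}(1-t^2)^{q+\kappa/2-1}\,dt=2\,p!\,.
\]
Here we integrated by parts, using that the $q$th distributional derivative of $|t|^p$ is a point mass $2\,p!$ at the origin. Since $P_q(\xi_1)$ has mean zero and modulus at most one,
\[
|\lambda S_{Y_q}(G)|=\big|\E_\xi[(h(\xi)-L_A^p)P_q(\xi_1)]\big|\le\delta_AL_A^p .\qedhere
\]
\end{proof}

\section{The condition number under $\ell_p$ norm}\label{sec:lp}

We begin with two lower bounds that hold for every exponent. The second uses a weighted form of Welch's inequality \cite{Wel}.

\begin{theorem}\label{th:lower}
Let $p\ge1$, $m\ge d\ge2$ and $A\in\H^{m\times d}$. Then $\beta_A\ge\bar\beta_p$, with equality if and only if $p$ is an even integer and the $a_j$ form a tight $2p$-frame. Moreover,
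\begin{equation}\label{eq:welch}
\beta_A^p\ge\frac{\chi_d}{\nu}\left[\frac1m+\frac{m-1}m\Big(\frac{m-d}{d(m-1)}\Big)^p\right].
\end{equation}
\end{theorem}

Gaussian matrices show that $\bar\beta_p$ cannot be increased in any dimension.

\begin{theorem}\label{th:gauss}
Let $p\ge1$ and $m\ge Cd$, and let $A\in\H^{m\times d}$ be standard Gaussian. With probability at least $1-2e^{-d}$,
\[
\beta_A^p\le\bar\beta_p^{\,p}+C\Big(\sqrt{\frac dm}+\frac{d^p}m\Big).
\]
\end{theorem}

The two theorems give $\beta_p(m,d)\asymp1+d/m^{1/p}$ for all $m\ge Cd$. Below the scale $d^p$, the bound \eqref{eq:welch} is asymptotically exact.

\begin{theorem}\label{th:few}
Let $p>1$. If $m/d\to\infty$ and $m/d^p\to0$, then
\[
\beta_p(m,d)=(1+o(1))\,\frac d{(\nu m)^{1/p}}.
\]
\end{theorem}

For $p=2$ the bound \eqref{eq:welch} exceeds $\bar\beta_2^{\,2}$ exactly when $m$ is smaller than the real dimension of the space of Hermitian matrices.

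\begin{theorem}\label{th:two}
Let $p=2$. Put $D=d(d+1)/2$ if $\H=\R$ and $D=d^2$ if $\H=\C$. For $m\ge d$,
\begin{equation}\label{eq:two}
\beta_2(m,d)^2\ge\bar\beta_2^{\,2}+2\Big(1-\frac1d\Big)\frac{D-m}{m-1}.
\end{equation}
Uniformly for $0\le\eps\le1$, as $d\to\infty$,
\[
\frac D{1+12\eps}\le M_2(d,\eps)\le
\begin{cases}(\frac34+o(1))d^2,&\H=\R,\\ (1+o(1))d^2,&\H=\C.\end{cases}
\]
In particular, suppose that $\H=\C$ and $m/d^2\to\alpha>0$. If $\alpha>1$, then $\beta_2(m,d)=2$ for all large $d$. If $\alpha<1$, then $\liminf\beta_2(m,d)\ge\sqrt{2+2/\alpha}>2$.
\end{theorem}

\subsection{Proof of Theorem \ref{th:lower}}
We may assume that $L_A>0$. Then \eqref{eq:plane} gives $\delta_A\ge0$, which is \eqref{eq:bar}.

Suppose that $\delta_A=0$. Both inequalities in \eqref{eq:point} are then equalities on average. By continuity they are equalities for all $\xi$ and $G$. The first says that the frame is a tight $2p$-frame, and the second says that $h$ is constant. Choose $G$ and $i$ with $w_i\ne0$. On a great circle through $\omega(w_i)$ we have $h=\sum_jc_j|\cos(\theta-\theta_j)|^p$, with all $c_j\ge0$ and $c_i>0$. Near $\theta_i+\pi/2$ this is a smooth function plus a positive multiple of $|\cos(\theta-\theta_i)|^p$. It can be infinitely differentiable only if $p$ is an even integer.

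Conversely, let $p$ be even, and suppose that $\sum_j|a_j^*x|^{2p}=\lambda\,\E|g^*x|^{2p}$ for all $x$, where $\lambda>0$. Comparing coefficients gives $\sum_j(a_ja_j^*)^{\otimes p}=\lambda\,\E(gg^*)^{\otimes p}$. Hence $\sum_j|a_j^*Xa_j|^p=\lambda\,\E|g^*Xg|^p$ for every Hermitian $X$. By \eqref{eq:LU} and \eqref{eq:half}, $U_A^p=\lambda\chi_1$ and $L_A^p=\lambda\nu$, so $\beta_A=\bar\beta_p$.

To prove \eqref{eq:welch}, put $W=\sum_j\|a_j\|^{2p}$, $\rho_j=\|a_j\|^{2p}/W$ and $s_{ij}=|\hat a_i^*\hat a_j|^2$. In \eqref{eq:LU}, average the first sum over all orthonormal pairs with $t=1/2$, and the second over $x=\hat a_i$ with weights $\rho_i$. This gives
\[
L_A^p\le W\nu/\chi_d,\qquad U_A^p\ge W\sum_{i,j}\rho_i\rho_js_{ij}^p .
\]
The matrix $\sum_j\rho_j\hat a_j\hat a_j^*$ has trace one, so its squared Frobenius norm $\sum_{i,j}\rho_i\rho_js_{ij}$ is at least $1/d$. Let $\ell$ be the tangent line to $s\mapsto s^p$ at $s_0=\frac{m-d}{d(m-1)}$. It is nondecreasing and lies below $s^p$ on $[0,1]$. Since $s_{ii}=1$, $\sum_i\rho_i^2\ge1/m$ and $\frac1d=\frac1m+\frac{m-1}ms_0$, we obtain
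\[
\sum_{i,j}\rho_i\rho_js_{ij}^p\ge\ell\Big(\frac1d\Big)+\frac{1-\ell(1)}m=\frac1m+\frac{m-1}ms_0^p .
\]
This proves \eqref{eq:welch}. \qed

\subsection{Proof of Theorem \ref{th:gauss}}
Put $\Delta=\sqrt{d/m}+d^p/m$. Lemma \ref{le:chain} with $\phi(t)=|t|^p$, together with \eqref{eq:LU} and \eqref{eq:half}, shows that with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:g1}
U_A^p\le m(\chi_1+C\Delta),\qquad L_A^p\ge m(\nu-C\Delta).
\end{equation}
Next apply the lemma to $\phi(t)=\min(|t|,R)^p$, which is $pR^{p-1}$-Lipschitz. For $\|X\|_*\le1$, this truncation lowers the expectation by at most $\E|g^*Xg|^{p+1}/R\le C/R$. With $R=(m/d)^{1/(2p)}$ we get, again with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:g2}
L_A^p\ge m\big(\nu-C(d/m)^{1/(2p)}\big).
\end{equation}
If $C\Delta\le\nu/2$, the theorem follows from \eqref{eq:g1}. Otherwise $U_A^p\lesssim m\Delta$, while \eqref{eq:g2} gives $L_A^p\ge m\nu/2$ once $m/d$ is large enough. \qed

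\subsection{Proof of Theorem \ref{th:few}}
The lower bound follows from \eqref{eq:welch} and $\chi_d\ge d^p$. For the upper bound let $A$ be Gaussian. The hypotheses force $d\to\infty$. In view of \eqref{eq:g2}, it is enough to show that $U_A^p\le(1+o(1))d^p$ with probability tending to one.

A real Gaussian $k\times d$ matrix has norm at most $\sqrt d+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS}. The same holds over $\C$ with $2k$ in place of $k$, because the norm of $(B_1+\mathrm iB_2)/\sqrt2$ is at most that of the real matrix obtained by stacking $B_1$ on $B_2$. Take $t^2=6k\log(em/k)$ and use a union bound. With probability at least $1-\sum_{k=1}^m(em/k)^{-2k}\ge1-1/m$, for every $k$, every submatrix of $k$ rows has norm at most
\[
\sqrt d+C\sqrt{k\log(em/k)}.
\]

On this event fix a unit vector $x$, and let $y_1\ge\dots\ge y_m$ be the numbers $|a_j^*x|^2$ in decreasing order. Put $k_0=\lceil\sqrt d\,\rceil$. Since $\log m=O(\log d)$,
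\[
\sum_{k\le k_0}y_k^p\le\Big(\sum_{k\le k_0}y_k\Big)^p\le(1+o(1))d^p .
\]
Also $y_k\le(y_1+\dots+y_k)/k\lesssim d/k+\log(em/k)$, so
\[
\sum_{k>k_0}y_k^p\lesssim d^pk_0^{1-p}+m=o(d^p).
\]
Both estimates are uniform in $x$. \qed

\subsection{Proof of Theorem \ref{th:two}}
For $p=2$ we have $\chi_d=d(d+2/\kappa)$, $\nu=1/\kappa$ and $\bar\beta_2^{\,2}=\kappa+2$. The right side of \eqref{eq:welch} equals
\[
\Big(\kappa+\frac2d\Big)\Big(1+\frac{(d-1)^2}{m-1}\Big).
\]
Since $2(D-1)=(\kappa d+2)(d-1)$, this is the right side of \eqref{eq:two}. If $\beta_A\le(1+\eps)\bar\beta_2$, then $m\ge d$ and $\beta_A^2-\bar\beta_2^{\,2}\le12\eps$. Hence $D-m\le12\eps m$.

For the upper bounds it suffices, by Theorem \ref{th:lower}, to exhibit small tight $4$-frames. We recall the construction from \cite{WF,Kon}. Let $n\ge d$ be an odd prime with $n=(1+o(1))d$. The sum and the sum of squares determine an unordered pair of residues modulo $n$. Therefore
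\[
\frac1{n^2}\sum_{s,t=1}^{n}\Big|\sum_{k=1}^dx_ke^{2\pi\mathrm i(sk^2+tk)/n}\Big|^4+\sum_{k=1}^d|x_k|^4=2\|x\|^4,\qquad x\in\C^d.
\]
This is a tight $4$-frame of size $n^2+d$. In the real case, embed $\R^d$ isometrically in $\C^{\lceil d/2\rceil}$. Replace each complex measurement $z$ by the three real measurements $\operatorname{Re}(e^{\mathrm ik\pi/3}z)$, $k=0,1,2$, whose fourth powers add up to $\frac98|z|^4$. The last two assertions follow by appending zero rows and from \eqref{eq:two}, respectively. \qed

\section{The condition number for non-even exponents}\label{sec:main}

When $p$ is not an even integer, no matrix attains $\bar\beta_p$. The next theorem shows that none approaches it much faster than a Gaussian matrix.

\begin{theorem}\label{th:main}
Suppose that $p\ge1$ is not an even integer. There are constants $c,C>0$, depending only on $p$, such that for $e^{-d/12}\le\eps\le1/2$,
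\[
c\left(\frac{d^p}{\eps\log^{2p+3/2}(1/\eps)}+\frac{d}{\eps^2\log^{C}(1/\eps)}\right)
\le M_p(d,\eps)\le C\left(\frac{d^p}{\eps}+\frac d{\eps^2}\right).
\]
\end{theorem}

\begin{corollary}
Suppose that $p\ge1$ is not an even integer, and let $d\to\infty$. Then $\beta_p(m,d)\to\bar\beta_p$ if and only if $m/d^p\to\infty$. If $m=\lceil d^\gamma\rceil$ with $\gamma>p$ fixed, then
\[
\beta_p(m,d)-\bar\beta_p=d^{-\min\{\gamma-p,\ (\gamma-1)/2\}+o(1)}.
\]
\end{corollary}

\begin{proof}
The upper estimates follow from Theorem \ref{th:gauss}. If $\beta_p(m,d)\to\bar\beta_p$, then for each fixed $\eps$ we eventually have $m\ge M_p(d,\eps)$. Letting $\eps\to0$ in Theorem \ref{th:main} gives $m/d^p\to\infty$. For the last claim, take $\eps=d^{-s}$ with $s>\min\{\gamma-p,(\gamma-1)/2\}$. The theorem then gives $M_p(d,\eps)>m$ for large $d$.
\end{proof}

The same proof applies to almost Euclidean subspaces of $\ell_{2p}^m$.

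\begin{corollary}\label{cor:euclid}
Suppose that $p>1$ is not an integer and $e^{-d/12}\le\eps\le1/2$. The least $m$ for which some $A\in\H^{m\times d}$ satisfies $\|x\|\le\|Ax\|_{2p}\le(1+\eps)\|x\|$ for all $x$ obeys both bounds of Theorem \ref{th:main}.
\end{corollary}

\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:euclid}}
We use the test function
\[
Y=\begin{cases}Y_0,&p\text{ not an integer},\\ Y_0+Y_{p+1},&p\text{ an odd integer}.\end{cases}
\]
The extra term is needed for odd $p$ because $Y_0$ is then a polynomial. The function $Y$ is homogeneous of degree $2p\ge2$ and smooth on $\H^2\setminus\{0\}$. It is therefore $C^1$, and
\begin{equation}\label{eq:Y}
|Y(w)|\le2\|w\|^{2p},\qquad\|\nabla Y(w)\|\lesssim\|w\|^{2p-1}.
\end{equation}
Put $r=1+\lceil7\log(1/\eps)\rceil$. The assumption on $\eps$ gives
\begin{equation}\label{eq:r}
6\le r\le d-1,\qquad r\asymp\log(1/\eps),\qquad(3/4)^{r-1}\le\eps^2 .
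\end{equation}

\begin{proposition}\label{pr:key}
Let $p,d,\eps$ be as in Theorem \ref{th:main}, and let $K\ge1$ depend only on $p$. Suppose that $a_1,\dots,a_m\in\H^d$ satisfy
\begin{equation}\label{eq:hyp}
1\le S_{Y_0}(G)\le K,\qquad|S_Y(G)-S_Y(G')|\le K\eps\qquad\text{for all }G,G'\in\G_d .
\end{equation}
Then {\rm(a)} $m\gtrsim d^p/(\eps r^{2p+3/2})$, and {\rm(b)} $m\gtrsim d/(\eps^2r^C)$.
\end{proposition}

Assume the proposition for now. If $\beta_A\le(1+\eps)\bar\beta_p$, then $\delta_A\le2^p\eps$. Rescale $A$ so that $\chi_2L_A^p/\nu=1$. Lemma \ref{le:plane} then gives \eqref{eq:hyp}, and the lower bound of Theorem \ref{th:main} follows. The upper bound follows from Theorem \ref{th:gauss}.

In Corollary \ref{cor:euclid} we have $Y=Y_0$. Averaging $\|Ax\|_{2p}^{2p}$ over the unit sphere of a plane gives
\[
1\le(\chi_1/\chi_2)S_{Y_0}(G)\le(1+\eps)^{2p},
\]
so \eqref{eq:hyp} again holds after rescaling. The upper bound follows from Lemma \ref{le:chain} with $\phi(t)=|t|^p$ and $X=xx^*$. \qed

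\subsection{Harmonic estimates}
We recall some standard facts about projective spaces; see, for example, \cite{Hog}. Let $\mathcal P_l$ be the space of functions on the unit sphere of $\H^n$ that are polynomials of degree at most $l$ in the entries of $bb^*$. Let $\Pi_l$ be the orthogonal projection in $L^2(\sigma_n)$ onto $\mathcal H_l=\mathcal P_l\ominus\mathcal P_{l-1}$. The spaces $\mathcal H_l$ are irreducible and pairwise inequivalent under $\G_n$. They span the functions that are \emph{phase-invariant}, meaning unchanged when $b$ is multiplied by a scalar of modulus one.

The reproducing kernel of $\mathcal H_l$ is a positive multiple of $Z_l(|b^*b'|^2)$, where $Z_l$ is a polynomial of degree $l$ with $Z_l(1)=1$. For a continuous real phase-invariant $f$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
\int_{\G_n}f(Gb)f(Gb')\,dG=\sum_{l\ge0}\|\Pi_lf\|_{L^2(\sigma_n)}^2\,Z_l(|b^*b'|^2).
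\end{equation}

\begin{lemma}\label{le:energy}
Let $n\ge r\ge2$, let $u_j\in\H^n$ be finitely many unit vectors, and let $\rho_j\ge0$ have sum one. If $f$ is as above and $G$ is uniform on $\G_n$, then
\[
\sum_{i,j}\rho_i\rho_j|u_i^*u_j|^{2r}\le\frac1n\Big(\frac34\Big)^{r-1}
+\frac{\Var\big(\sum_j\rho_jf(Gu_j)\big)}{\min_{1\le l\le r}\|\Pi_lf\|_{L^2(\sigma_n)}^2},
\]
provided that the denominator is positive.
\end{lemma}

\begin{proof}
Put $I_l=\sum_{i,j}\rho_i\rho_jZ_l(|u_i^*u_j|^2)\ge0$. By \eqref{eq:schur} the variance is $\sum_{l\ge1}\|\Pi_lf\|^2I_l$. Thus each of $I_1,\dots,I_r$ is at most the fraction in the statement.

The kernel $|b^*b'|^{2r}$ is positive semidefinite, so $s^r=\sum_{l=0}^rc_lZ_l(s)$ with $c_l\ge0$. Setting $s=1$ gives $\sum_lc_l=1$. The sum to be estimated is $c_0+\sum_{l=1}^rc_lI_l$, and
\[
c_0=\int|b_1|^{2r}\,d\sigma_n(b)=\prod_{i=0}^{r-1}\frac{\kappa+2i}{\kappa n+2i}.
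\]
The first factor is $1/n$, and each of the others is at most $\frac{2n-1}{3n-2}\le\frac34$.
\end{proof}

The next lemma is where the assumption on $p$ enters. Its loss is only polynomial in $l$, even when $l$ is as large as the dimension.

\begin{lemma}\label{le:coef}
Suppose that $p\ge1$ is not an even integer. For $n\ge3$ and $1\le l\le n$,
\[
\|\Pi_lY\|_{L^2(\sigma_n)}\gtrsim n^{-p}\,l^{-p-3/2}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:key}(a)}
Let $E\subset\H^d$ be any subspace of dimension $n\ge2$, and let $b_j$ be the orthogonal projection of $a_j$ onto $E$. After identifying $E$ with $\H^n$, the vectors $b_j$ satisfy \eqref{eq:hyp} with $\G_n$ in place of $\G_d$. Averaging the first condition with \eqref{eq:avg} gives
\begin{equation}\label{eq:mass}
W_E:=\sum_j\|b_j\|^{2p}\asymp n^p .
\end{equation}

Now let $n\in\{r,r+1\}$. Apply Lemma \ref{le:energy} with $f=Y$, $u_j=\hat b_j$ and $\rho_j=\|b_j\|^{2p}/W_E$. The variance is at most $(K\eps/W_E)^2\lesssim\eps^2n^{-2p}$. Lemma \ref{le:coef} and \eqref{eq:r} give
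\[
\Big\|\sum_j\rho_j(\hat b_j\hat b_j^*)^{\otimes r}\Big\|_F^2=\sum_{i,j}\rho_i\rho_j|\hat b_i^*\hat b_j|^{2r}\lesssim\eps^2r^{2p+3}.
\]
Let $x\in E$ be a unit vector. Taking the inner product with $(xx^*)^{\otimes r}$, which has Frobenius norm one, yields $\sum_j\rho_j|x^*\hat b_j|^{2r}\lesssim\eps r^{p+3/2}$. Since $(1-1/r)^r\ge1/4$ and $W_E\asymp r^p$, it follows that
\begin{equation}\label{eq:cap}
\sum_{j\in J}\|b_j\|^{2p}\lesssim\eps r^{2p+3/2},\qquad
J=\big\{j:\ |x^*b_j|^2\ge(1-1/r)\|b_j\|^2\big\}.
\end{equation}

This estimate is uniform in $E$ and $x$. Given $a_i\ne0$, choose $E$ containing $a_i$ and take $x=\hat a_i$. Then $i\in J$, so $\|a_i\|^{2p}\lesssim\eps r^{2p+3/2}$. Summing over $i$ and using \eqref{eq:mass} with $E=\H^d$ gives
\[
d^p\lesssim\sum_i\|a_i\|^{2p}\lesssim m\,\eps r^{2p+3/2}.
\]
This is assertion (a). \qed

\subsection{Proof of Proposition \ref{pr:key}(b)}
We replace $Y$ by an analytic approximation $T$ and use \eqref{eq:cap} to show that the gradient of $S_T$ is almost as small as its oscillation. The Poincar\'e inequality then gains a factor $d$ in the variance.

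\medskip\noindent{\bf Step 1: Smoothing.}
Let $T$ and $N$ be given by Lemma \ref{le:smooth} with $\eta=c_1r^{-2p-3/2}$. Part (i) of that lemma and \eqref{eq:avg}, used with exponent $2p$ in place of $p$, give
\[
\|T-Y\|_{L^2(\sigma_d)}\lesssim\eta\Big(\int\|b_{[r]}\|^{4p}\,d\sigma_d(b)\Big)^{1/2}\lesssim\eta\,(r/d)^p .
\]
If $c_1=c_1(p)$ is small enough, Lemma \ref{le:coef} implies
\begin{equation}\label{eq:Tcoef}
\|\Pi_lT\|_{L^2(\sigma_d)}\gtrsim d^{-p}r^{-p-3/2},\qquad1\le l\le r .
\end{equation}
With this choice $N\le r^C$. Since $T$ is an average of rotations of $Y$, it satisfies \eqref{eq:Y}, and the oscillation of $S_T$ on $\G_d$ is at most $K\eps$.

\medskip\noindent{\bf Step 2: The gradient.}
We claim that, for $G\in\G_d$ and $X\in\H^{d\times d}$ with $X^*=-X$,
\begin{equation}\label{eq:grad}
\Big|\frac{d}{d\theta}S_T(e^{\theta X}G)\big|_{\theta=0}\Big|\lesssim\eps r^C\|X\|_F .
\end{equation}
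Replacing $a_j$ by $Ga_j$, we may take $G=I$. The derivative is linear in $X$ and depends only on its first $r$ rows. Let $X_i$ keep the entries of $X$ in the positions $(k,l)$ with $\min(k,l)=i$, and be zero elsewhere. Then $X_1+\dots+X_r$ has the same first $r$ rows as $X$. Each $X_i$ is skew-Hermitian, has norm at most $\|X\|_F$, and has range in the span of $e_i$ and $X_ie_i$. At the cost of a factor $r$, we may therefore assume that $\|X\|\le1$ and that the range of $X$ lies in $E=\H^r\oplus\H x$, where $x\perp\H^r$ is a unit vector. We must bound the derivative by $C\eps r^C$.

Define $b_j$ and $J$ as in \eqref{eq:cap} for this $E$ and $x$. Since $X$ vanishes on $E^\perp$,
\[
S_T(e^{\theta X})=\sum_jT(w_j(\theta)),\qquad w_j(\theta)=(e^{\theta X}b_j)_{[r]} .
\]
By \eqref{eq:Y} and \eqref{eq:cap}, the terms with $j\in J$ contribute $O(\eps r^{2p+3/2})$ both to this sum and to its derivative, for all real $\theta$. Hence
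\[
\varphi(\theta)=\sum_{j\notin J}T(w_j(\theta))
\]
has oscillation $O(\eps r^{2p+3/2})$ on $\R$, and it remains to bound $\varphi'(0)$.

For $j\notin J$ we have $\|w_j(0)\|^2=\|b_j\|^2-|x^*b_j|^2>\|b_j\|^2/r$. Regard $w_j$ as a curve in $\R^{\kappa r}$, and extend it by its power series to an entire function with values in $\C^{\kappa r}$. Put $\tau=1/(40N\sqrt r)$. For complex $z$ with $|z|\le2\tau$,
\[
\|w_j(z)-w_j(0)\|\le2|z|\,\|b_j\|\le\frac{\|w_j(0)\|}{10N}.
\]
By Lemma \ref{le:smooth}(ii) and \eqref{eq:mass}, $\varphi$ is holomorphic on this disc and bounded there by $Cr^p$.

Let $\psi$ be the Taylor polynomial of $\varphi$ of degree $r$ at $0$. Cauchy's estimates give $|\varphi-\psi|\lesssim r^p2^{-r}\le r^p\eps$ on $[-\tau,\tau]$. Bernstein's inequality for polynomials, at the midpoint of this interval, now gives
\[
|\varphi'(0)|=|\psi'(0)|\le\frac r\tau\max_{[-\tau,\tau]}|\psi-\psi(0)|\lesssim\frac r\tau\,\eps r^{2p+3/2}.
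\]
This proves \eqref{eq:grad}.

\medskip\noindent{\bf Step 3: The variance.}
On $SO(d)$ and $SU(d)$, with the Riemannian metric induced by the Frobenius norm, every $C^1$ function satisfies $\Var F\le(C/d)\sup\|\nabla F\|^2$ with an absolute constant $C$ \cite[Section 4.4]{AGZ}. The function $S_T(G)$ depends only on the first $r<d$ rows of $G$. It therefore has the same law on these groups as on $\G_d$, and \eqref{eq:grad} gives $\Var S_T\lesssim\eps^2r^C/d$.

Apply Lemma \ref{le:energy} with $n=d$, $f=T$, $u_j=\hat a_j$ and $\rho_j=\|a_j\|^{2p}/W_{\H^d}$. Keep only the diagonal terms on the left. By \eqref{eq:r}, \eqref{eq:mass} and \eqref{eq:Tcoef},
\[
\frac1m\le\sum_j\rho_j^2\lesssim\frac{\eps^2}d+r^{2p+3}\Var S_T\lesssim\frac{\eps^2r^{C}}d .
\]
This is assertion (b). \qed

\section{Discussion}\label{sec:disc}

For exponents that are not even integers, Gaussian measurements approach the best possible conditioning at a nearly optimal rate. For $p=2$, structured measurements reach it exactly with $O(d^2)$ vectors. The following questions are not settled here.

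\medskip\noindent\emph{Logarithmic factors.} We do not know whether the powers of $\log(1/\eps)$ in Theorem \ref{th:main} can be removed throughout the stated range.

\medskip\noindent\emph{Even exponents.} For even $p$, Carath\'eodory's theorem gives tight $2p$-frames with $O(d^{2p})$ vectors. Theorem \ref{th:lower} then yields $d^p\lesssim M_p(d,\eps)\lesssim d^{2p}$ for $0\le\eps\le1$. So Theorem \ref{th:main} fails for every even $p$, but our results do not determine the order of $M_p$ for even $p\ge4$.

\medskip\noindent\emph{Below the threshold for $p=2$.} We do not know whether the lower bound $\sqrt{2+2/\alpha}$ in Theorem \ref{th:two} is sharp for fixed $0<\alpha<1$.

\appendix

\section{Technical lemmas}

\begin{lemma}\label{le:chain}
Let $\alpha\ge1$, and let $\phi:\R\to\R$ satisfy $|\phi(s)-\phi(t)|\le\Lambda|s-t|(|s|+|t|)^{\alpha-1}$. Let $\mathcal X$ be the set of Hermitian $d\times d$ matrices of rank at most two and nuclear norm at most one. If $A$ is standard Gaussian, then with probability at least $1-e^{-d}$,
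\[
\sup_{X\in\mathcal X}\Big|\sum_j\phi(a_j^*Xa_j)-m\,\E\phi(g^*Xg)\Big|\le C_\alpha\Lambda\big(\sqrt{md}+d^\alpha\big).
\]
\end{lemma}

\begin{proof}
We use the following Bernstein inequality \cite[Theorem 3.1]{KC}. If $\xi_1,\dots,\xi_m$ are independent and $\|\xi_j\|_{L^s}\le Bs^\alpha$ for all $s\ge1$, then for $t\ge1$,
\[
\mathbb P\Big(\Big|\sum_j(\xi_j-\E\xi_j)\Big|>C_\alpha B(\sqrt{mt}+t^\alpha)\Big)\le2e^{-t}.
\]
The spectral decomposition of a Hermitian $X$ gives $\|g^*Xg\|_{L^s}\le Cs\|X\|_*$. By H\"older's inequality, for $X,X'\in\mathcal X$ the variables $\xi_j=\phi(a_j^*Xa_j)-\phi(a_j^*X'a_j)$ satisfy the hypothesis with $B=C_\alpha\Lambda\|X-X'\|_*$.

Discretizing two eigenvalues and two eigenvectors shows that, for $k\ge1$, the set $\mathcal X$ has a $2^{-k}$-net $\mathcal N_k$ in the nuclear norm with at most $e^{C_1kd}$ points. Put $\mathcal N_0=\{0\}$. Apply the inequality with $t=(2C_1+3)kd$ to every pair in $\mathcal N_k\times\mathcal N_{k-1}$ at distance at most $3\cdot2^{-k}$. The total probability of failure is at most $\sum_{k\ge1}2e^{-3kd}\le e^{-d}$. Outside this event, telescope along the nearest net points of $X$. The centered sum is continuous in $X$ and vanishes at $X=0$, so it is bounded by
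\[
C_\alpha\Lambda\sum_{k\ge1}2^{-k}\big(\sqrt{mkd}+(kd)^\alpha\big),
\]
which has the required order.
\end{proof}

\begin{lemma}\label{le:smooth}
Let $r\ge3$, $0<\eta<1/2$ and $N=\lceil r^5\eta^{-3}\rceil$. There is a probability density $\mathcal K$ on $\G_r$ such that the function $T(w)=\int Y(Gw)\mathcal K(G)\,dG$ on $\H^r=\R^{\kappa r}$ has the following properties.
\begin{enumerate}
\item[(i)] $|T(w)-Y(w)|\lesssim\eta\|w\|^{2p}$.
\item[(ii)] For $w\ne0$, the function $T$ extends holomorphically to a neighborhood of the closed ball in $\C^{\kappa r}$ with center $w$ and radius $\|w\|/(10N)$. On this ball $|T|\lesssim\|w\|^{2p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\mathcal K$ proportional to
\[
\Big(1-\frac{\|G-I\|_F^2}{4r}\Big)^N=\Big(\frac12+\frac{\operatorname{Re}\operatorname{tr}G}{2r}\Big)^N .
\]
The group $\G_r$ lies in a ball of radius $\sqrt r$ in $\R^{\kappa r^2}$. By the volume bound for nets and the invariance of Haar measure, the set $\{\|G-I\|_F\le\eta\}$ has measure at least $(\eta/(3\sqrt r))^{2r^2}$. Consequently
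\[
\int_{\|G-I\|_F>2\eta}\mathcal K(G)\,dG\le\Big(\frac{3\sqrt r}\eta\Big)^{2r^2}\exp\Big(-\frac{3N\eta^2}{4r}\Big)\le\eta .
\]
Together with \eqref{eq:Y}, this proves (i).

Since $\mathcal K$ is a class function, the operator $f\mapsto\int f(G\,\cdot)\mathcal K(G)\,dG$ acts on $\mathcal H_l$ as a scalar $\lambda_l$. Let $R_\theta$ be the rotation by $\theta$ in the first two coordinates, and take $f(b)=Z_l(|b_1|^2)$. Evaluating at $R_\theta e_1$ gives
\[
\lambda_lZ_l(\cos^2\theta)=\int f(Ge_1)\,\mathcal K(GR_{-\theta})\,dG .
\]
The right side is a trigonometric polynomial of degree at most $N$, so $\lambda_l=0$ when $2l>N$. Thus the restriction of $T$ to the sphere lies in $\mathcal P_N$. Hence $T(w)=\|w\|^{2p-2N}Q(w)$, where $Q$ is a real homogeneous polynomial of degree $2N$ with $|Q|\le2$ on the sphere.

By Banach's theorem \cite{Ban}, a homogeneous polynomial on a real Hilbert space has the same norm as its symmetric multilinear form. Let $\|w\|=1$, and let $z\in\C^{\kappa r}$ satisfy $\|z\|\le1/(10N)$. Splitting $z$ into real and imaginary parts gives
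\[
|Q(w+z)|\le2(1+2\|z\|)^{2N}\le2e^{2/5}.
\]
Also $|\sum_i(w_i+z_i)^2-1|\le3/(10N)$. The principal power $(\sum_i(w_i+z_i)^2)^{p-N}$ is therefore holomorphic and bounded by $C$. This proves (ii) for unit $w$, and homogeneity gives the general case.
\end{proof}

\section{Proof of Lemma \ref{le:coef}}\label{app:B}

Let $b$ have law $\sigma_n$. Put $t=\|b_{[2]}\|^2$, $\omega=\omega(b_{[2]})$ and $s=\kappa(n-2)/2$. Then $t$ has density $t^{\kappa-1}(1-t)^{s-1}/B(\kappa,s)$, where $B$ is the beta function, and $\omega$ is uniform on $S^\kappa$ and independent of $t$.

Choose $q=p+1$ if $p$ is an odd integer and $l\ge p+1$, and choose $q=0$ otherwise. Set
\[
k=l-q,\qquad a=2q+\kappa,\qquad\gamma=p-q ,
\]
so that $a+2\gamma=2p+\kappa$. Let $J_k$ be the Jacobi polynomial defined by
\begin{equation}\label{eq:rod}
t^{a-1}(1-t)^{s-1}J_k(t)=\frac{d^k}{dt^k}\big[t^{a+k-1}(1-t)^{s+k-1}\big].
\end{equation}
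It has leading coefficient $(-1)^k(a+s+k-1)_k$, where $(x)_k=x(x+1)\cdots(x+k-1)$.

We first check that $F=t^qP_q(\omega_1)J_k(t)$ belongs to $\mathcal H_l$. Both $t$ and $t\omega$ are linear in $bb^*$, so $F\in\mathcal P_l$. Let $f\in\mathcal P_{l-1}$. Averaging $f$ over the action of $\G_{n-2}$ on the last $n-2$ coordinates leaves a polynomial of degree at most $l-1$ in $(t,t\omega)$. The function $P_q(\omega_1)$ is orthogonal to all polynomials in $\omega$ of degree less than $q$. Hence $\E[fP_q(\omega_1)\mid t]=t^qR(t)$, where $R$ is a polynomial of degree less than $k$, or zero if $k=0$. Thus $\E[fF]=\E[t^{2q}R(t)J_k(t)]=0$ by \eqref{eq:rod}.

Let $v=\E P_q(\omega_1)^2$, so that $v\asymp1$. Since $P_0$ and $P_{p+1}$ are orthogonal for odd $p$, only the summand $Y_q$ of $Y$ contributes to $\E[YF]$. Integrate by parts $k$ times using \eqref{eq:rod}. The boundary terms vanish because $a$, $a+\gamma$ and $s$ are positive. We obtain
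\[
\E[YF]=v\,\frac{(-\gamma)_k\,B(a+\gamma,s+k)}{B(\kappa,s)},\qquad
\E[F^2]=v\,\frac{k!\,(a+s+k-1)_k\,B(a+k,s+k)}{B(\kappa,s)} .
\]
Therefore
\[
\|\Pi_lY\|^2\ge\frac{\E[YF]^2}{\E[F^2]}
=\frac{v\,\Gamma(a+\gamma)^2}{B(\kappa,s)}\cdot\frac{(-\gamma)_k^2}{k!\,\Gamma(a+k)}\cdot
\frac{(a+s+2k-1)\Gamma(s+k)\Gamma(a+s+k-1)}{\Gamma(a+\gamma+s+k)^2}.
\]

We estimate the three factors using $\Gamma(x+u)/\Gamma(x)\asymp x^u$, which holds for $x\ge1/2$ and $0\le u\le C$. Since $s\asymp n$ and $k\le n$, the first factor is $\asymp n^\kappa$ and the third is $\asymp n^{-a-2\gamma}=n^{-2p-\kappa}$.

For the second factor we use $|(-\gamma)_k|\asymp k!\,(k+1)^{-\gamma-1}$, which holds in each of the three possible cases.
\begin{itemize}
\item If $p$ is not an integer, then $(-\gamma)_k=\Gamma(k-p)/\Gamma(-p)$, which never vanishes and has the stated growth.
\item If $p$ is odd and $l\le p$, there are only finitely many values of $k$, and $(-p)_k\ne0$ for each.
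\item If $p$ is odd and $l\ge p+1$, then $\gamma=-1$ and $(-\gamma)_k=k!$.
\end{itemize}
The second factor is thus $\asymp(k+1)^{-2\gamma-a-1}=(k+1)^{-2p-\kappa-1}\gtrsim l^{-2p-3}$. Multiplying the three estimates gives $\|\Pi_lY\|^2\gtrsim n^{-2p}l^{-2p-3}$. \qed

\begin{thebibliography}{99}
\bibitem{ACS} O. Al-Ghattas, J. Chen and D. Sanz-Alonso, \emph{Sharp concentration of simple random tensors}, arXiv:2502.16916.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006).
\bibitem{Ban} S. Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math. 7 (1938).
\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, \emph{Saving phase: injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. 37 (2014).
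\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math. 162 (1989).
\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. 38 (2015).
\bibitem{DS} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.
\bibitem{Hog} S. G. Hoggar, \emph{$t$-designs in projective spaces}, European J. Combin. 3 (1982).
\bibitem{JM} J. Jasper and D. G. Mixon, \emph{Nearly tight weighted 2-designs in complex projective spaces of every dimension}, arXiv:2501.14938.
\bibitem{Kon} H. K\"onig, \emph{Isometric imbeddings of Euclidean spaces into finite dimensional $l_p$-spaces}, Banach Center Publ. 34 (1995).
\bibitem{KC} A. K. Kuchibhotla and A. Chakrabortty, \emph{Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression}, Inf. Inference 11 (2022).
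\bibitem{Li1} Y. Li, \emph{Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$}, arXiv:2607.11747.
\bibitem{Li2} Y. Li, \emph{A near-optimal lower bound for $\ell_p$-subspace embeddings}, arXiv:2608.14201.
\bibitem{PVZ} G. Paouris, P. Valettas and J. Zinn, \emph{Random version of Dvoretzky's theorem in $\ell_p^n$}, arXiv:1510.07284.
\bibitem{PHH} H. Peng, D. Han and M. Huang, \emph{The condition number in phase retrieval from intensity measurements}, arXiv:2506.22053.
\bibitem{SX} M. Sun and Z. Xu, \emph{Optimal condition numbers for low-rank positive semidefinite matrix sensing}, arXiv:2608.22418.
\bibitem{Wel} L. R. Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory 20 (1974).
\bibitem{WF} W. K. Wootters and B. D. Fields, \emph{Optimal state-determination by mutually unbiased measurements}, Ann. Physics 191 (1989).
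\bibitem{XXX} Y. Xia, Z. Xu and Z. Xu, \emph{Stability in phase retrieval: characterizing condition numbers and the optimal vector set}, arXiv:2404.07515.
\bibitem{XXZ} Z. Xu, Z. Xu and X. Zhang, \emph{Optimal frames for phase retrieval from edge vectors of optimal polygons}, arXiv:2510.04099.
\end{thebibliography}

\end{document}
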